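# One Step or Two: Feature Thresholds for Worst-Case Chimera Resolution in Multi-Modal Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-modal memory stores $K$ items, each having one of $q$ features in each of $L$ modalities. A $t$-way chimera is a cue spliced from at most $t$ stored items. We ask how large $q$ must be for a network with exponentially many items to send *every* such cue to one of its parents, with $q,t$ fixed and $L\to\infty$. For one step of consensus attention the answer is $t^2-\Theta(t)$. Our lower bound holds for every score that is a sum over modalities, hence for all keys, per-modality encoders, graphs and dimensions. For two steps of the same dynamics, with a designed bank and directed graph and at low enough temperature, the answer is exactly $t+1$, the least possible for any decoder. The two thresholds differ for every $t\ge6$.

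## 1 · THE PROBLEM

### Chimeric Cues with Shared Features

Agliari, Barra, Ladiana and Lepre [1] bind modalities through **Consensus Split-Bank Attention (CSA)**. Given keys $k_x^{(b)}\in\mathbb R^d$ and a graph matrix $\bar A$, put $\tilde k_x^{(a)}=\sum_b\bar A_{ab}k_x^{(b)}$. One step of CSA is

$$S_x=\sum_a\langle z^{(a)},\tilde k_x^{(a)}\rangle,\qquad \mathbf p=\operatorname{softmax}(\beta S),\qquad z^{(a)}_{\rm new}=\sum_x\mathbf p(x)\,\tilde k_x^{(a)}.$$

They report that three-way chimeric initial states are resolved in one step, and their one-step guarantee assumes a positive score margin. One-step retrieval is also the standard guarantee for modern Hopfield networks [2]. This leaves two questions. Can trained keys and a good graph always supply the margin? Can later iterations do something that the first cannot?

We study both when memories share features. A **memory** is a word $x\in[q]^L$, and the **bank** is a set $\mathcal C$ of $K$ memories. A cue $w\in[q]^L$ is loaded as $z^{(a)}=v_a(w_a)$, for arbitrary encoders $v_a:[q]\to\mathbb R^d$. The network is **tied** if $k_x^{(a)}=v_a(x_a)$. We write $\mathbf p_j$ for the attention at step $j$.

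Whatever the parameters, the first score is **additive**:

$$S_x(w)=\sum_{a=1}^L f_{x,a}(w_a).\tag{1}$$

Conversely, every family of real functions $f_{x,a}$ arises from some choice of untied keys. Biases and learned linear projections also fit in (1).

A cue $w$ is a **chimera** of $P\subseteq\mathcal C$ if $w_a\in\{x_a:x\in P\}$ for all $a$. The members of $P$ are its **parents**. A score **resolves $t$-way chimeras** if, whenever $1\le|P|\le t$ and $w$ is a chimera of $P$, every maximizer of $x\mapsto S_x(w)$ lies in $P$.

### Earlier Work

The same combinatorics appears in traitor tracing [3, 4], where two extreme cases are understood.

- **Unrestricted decoders.** Exponentially large banks in which a parent can always be identified exist exactly when $q\ge t+1$ [5].
- **The Hamming score** $f_{x,a}(s)=\mathbf 1\{s=x_a\}$. The banks it resolves are called traceability codes. Blackburn, Etzion and Ng [7] proved that exponentially large ones exist for $q\ge t^2-\lceil t/2\rceil+1$. The exact threshold for this score was recently determined in [8]. At fixed $L$, Chen [9] proved $K=O(q^{\lceil L/t^2\rceil})$.

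A trained attention layer lies between these cases. It has $Lq$ free real parameters for each memory, with no bound on their size or precision. To our knowledge, no worst-case lower bound beyond $q\ge t+1$ was known for it. Per-user and joint decoders have been compared in randomized fingerprinting [10], but there the code is secret and errors are allowed.

## 2 · THE ANSWER

### A Quadratic Gap between One Step and Two

**Theorem 1 — One-Step Barrier.** *There is an absolute constant $C$ with the following property. Fix $t\ge6$ and $q\ge2$ such that*

$$q<\binom{t-1}{2}\qquad\text{or}\qquad q\le t^2-Ct .$$

*For every $\alpha>0$ there is $L_0(\alpha,q,t)$ such that, if $L\ge L_0$ and $K\ge e^{\alpha L}$, no additive score resolves the $t$-way chimeras of $\mathcal C$.*

Together with [7], this places the one-step threshold at $t^2-\Theta(t)$. Training and graph design can therefore save at most $O(t)$ features over one-hot keys.

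If parents hold more than $t/(t+1)$ of the attention, every maximizer is a parent. So under the hypotheses of Theorem 1, at every $\beta>0$, some chimera leaves at least $1/(t+1)$ of $\mathbf p_1$ on non-parents.

**Theorem 2 — Two-Step Resolution.** *Fix $t\ge2$ and $q=t+1$. There is $\alpha>0$ such that, for all large $L$, some tied CSA network with $K\ge e^{\alpha L}$, $d=t+2$ and a directed $0/1$ matrix $\bar A$ has the following property. For every $\delta>0$ and all $\beta\ge\beta_0(\delta,L,t)$, every chimera of a set $P$ of at most $t$ memories has a parent $x\in P$ with*

$$\mathbf p_j(x)\ge1-\delta\qquad\text{for all }j\ge2 .$$

Learned scores are strictly more powerful than the Hamming score, so its known bounds do not transfer to them. At $L=t^2$ the Hamming score allows only $K=O(q)$ [9], whereas the following holds.

**Proposition 3 — Learned Keys Beat the Hamming Exponent.** *For fixed $t\ge2$, $L=t^2$ and $q\to\infty$, some bank of size $\Omega(q^{4/3})$ has an additive score that resolves $t$-way chimeras.*

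## 3 · THEORY

### Camouflage in One Modality

**Key idea:** splice the parents so that the cue has the same joint law with a chosen outsider as with a parent. This is analogous to symmetrizability for arbitrarily varying channels [11]. The match has to be exact and to hold for every feature distribution, because the designer chooses both the bank and the weights.

**Lemma 4 — Camouflage.** *There is an absolute integer $C_0$ for which the following holds. Let $\pi$ be a distribution on at most $q$ features. Suppose that either*

*(a) $n\ge3$ and $q<\binom{n+1}2$, or*

*(b) $n\ge2C_0$ and $q\le n^2-C_0n$.*

*Then there is a probability kernel $W(\cdot\mid X,u)$, supported on the entries of $X=(X_1,\dots,X_n)$ and symmetric in them, with this property. If $X_1,\dots,X_n,Y$ are i.i.d. with law $\pi$ and $Z\sim W(\cdot\mid X,Y)$, then $(Z,Y)$ and $(Z,X_1)$ have the same law.*

Features of probability zero are discarded throughout.

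**Proof of (a).** Let $M$ be the multiset $\{X_1,\dots,X_n,Y\}$, and let $U$ be the entry at an independent uniform position. The law of $(Z,U)$ mixes those of $(Z,Y)$ and $(Z,X_1)$ with weights $1/(n+1)$ and $n/(n+1)$. It therefore suffices to make the matrix $\Delta=\operatorname{law}(Z,Y)-\operatorname{law}(Z,U)$ vanish.

Put $E_{ss'}=(\delta_s-\delta_{s'})^{\otimes2}/(n+1)$. Given $M$, the entry $Y$ is uniform in $M$. We use three rules, each of which outputs an entry of $X$.

- **Neutral.** If $M$ has a repeated feature, output a fixed repeated feature. The conditional contribution to $\Delta$ is $0$.
- **Avoid.** If $M$ has no repeats, select a pair $\{s,s'\}\subset M$. If $Y$ is one of the two, output the other. Otherwise output either by a fair coin. The contribution is $-E_{ss'}/2$.
- **Copy.** Suppose $s,s'$ occur twice in $M$ and the other features once. If $Y\in\{s,s'\}$, output $Y$. Otherwise output $s$ or $s'$ by a fair coin. The contribution is $E_{ss'}$.

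Let $c_{ss'}$ be the probability that Copy is available for $\{s,s'\}$. We will select pairs so that Avoid uses $\{s,s'\}$ with total probability at most $2c_{ss'}$. Applying Copy with half that total probability, and Neutral in all remaining cases, then gives $\Delta=0$.

Given $M$ without repeats, choose an ordered couple of disjoint pairs $(\{s,s'\},\{v,v'\})$ in $M$ with probability proportional to $\pi_s\pi_{s'}/(\pi_v\pi_{v'})$, and select the first pair. With $D=\binom n2$, there are $\binom{n+1}2\binom{n-1}2=D(D-1)$ couples. Swapping the two pairs inverts the weight, so the total weight is at least $D(D-1)$.

Let $M'$ be obtained from $M$ by replacing $v,v'$ with $s,s'$. Then

$$\Pr(M)\,\frac{\pi_s\pi_{s'}}{\pi_v\pi_{v'}}=4\Pr(M').$$

Each $M'$ has $n-1$ distinct features, so it arises from at most $\binom{q-n+1}2\le\binom D2$ pairs $\{v,v'\}$. Hence Avoid uses $\{s,s'\}$ with probability at most $4\binom D2c_{ss'}/(D(D-1))=2c_{ss'}$. ∎

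**Proof of (b).** Put $N=n^2-C_0n\ge n^2/2$ and $\kappa_s=N\pi_s$. All implied constants are absolute and independent of $C_0$, which is chosen large at the end.

*Splitting.* Split each feature with $\kappa_s>4$ into $\lfloor\kappa_s/2\rfloor$ equally likely subfeatures. A kernel for the refined alphabet gives one for the original alphabet: sample the subfeatures independently, apply the kernel, and merge.

After splitting, $\kappa_s\le4$ and there are at most $3N/2$ features. Every new subfeature has $\kappa_s\ge2$. Summing $\kappa\min(\kappa,2)\ge2\kappa-1$ over the at most $N$ original features gives

$$\lambda:=\sum_s\pi_s\kappa_s\in[1,4].$$

Let $\rho_s=\pi_s\kappa_s/\lambda$, a probability vector.

*A reciprocal moment.* Let $T_j=\sum_{i\le j}\kappa_{X_i}$. For $j\in\{n-1,n-2\}$ and $0\le c\le8$ we claim

$$\mathbb E\,\frac1{c+T_j}=\frac{1+O(1/n)}{n\lambda}.\tag{2}$$

Write $V=c+T_j$ and $\bar V=\mathbb EV=n\lambda+O(1)$. Then

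$$\frac1V=\frac1{\bar V}-\frac{V-\bar V}{\bar V^2}+\frac{(V-\bar V)^2}{\bar V^2V}.$$

We have $\mathbb E(V-\bar V)^4=O(n^2)$ and $\mathbb E\kappa_{X_1}^{-1/2}=\sum_s\sqrt{\pi_s/N}\le\sqrt{3/2}$. The AM–GM and Lyapunov inequalities give

$$\mathbb EV^{-2}\le j^{-2}\big(\mathbb E\kappa_{X_1}^{-2/j}\big)^j\le j^{-2}\big(\mathbb E\kappa_{X_1}^{-1/2}\big)^4=O(n^{-2}).$$

By Cauchy–Schwarz, the last term in the expansion of $1/V$ has mean $O(n^{-2})$. This proves (2).

*Base rule.* Define

$$b_X=\frac{\sum_i\kappa_{X_i}\delta_{X_i}}{\sum_i\kappa_{X_i}},\qquad r=\mathbb E\,b_X,\qquad \nu_u=\mathbb E[b_X\mid X_1=u].$$

Explicitly,

$$r(s)=n\pi_s\kappa_s\,\mathbb E\frac1{\kappa_s+T_{n-1}},$$

$$\nu_u(s)=\mathbf 1_{s=u}\,\kappa_u\,\mathbb E\frac1{\kappa_u+T_{n-1}}+(n-1)\pi_s\kappa_s\,\mathbb E\frac1{\kappa_u+\kappa_s+T_{n-2}}.$$

By (2), both $r(s)$ and, for $s\ne u$, $\nu_u(s)$ equal $\rho_s(1+O(1/n))$. Also

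$$\nu_u(u)-r(u)=\frac{\kappa_u}{n\lambda}\big(1+O(1/n)\big).$$

*Matching the diagonal.* Put $F_u(X)=\theta_u\mathbf 1\{u\in X\}(\delta_u-b_X)$, where

$$\theta_u=\frac{\nu_u(u)-r(u)}{\Pr(u\in X)-r(u)}.$$

Since $n\pi_u\le8/n$, the denominator is $n\pi_u(1+O(1/n))$. Hence

$$0<\theta_u=\frac{N}{n^2\lambda}\big(1+O(1/n)\big)\le1-\frac{C_0-O(1)}n.\tag{3}$$

Let $\phi_u=\mathbb EF_u(X)$ and $\bar\phi=\sum_u\pi_u\phi_u$. By construction $\phi_u(u)=\nu_u(u)-r(u)$. For $s\ne u$,

$$|\phi_u(s)|\le\mathbb E[\mathbf 1\{u\in X\}\,b_X(s)]\le n\pi_u\nu_u(s)=O(\rho_s/n).$$

It follows that $\bar\phi(s)=O(\rho_s/n)$. The residual $e_u=\nu_u-r-\phi_u+\bar\phi$ therefore satisfies

$$e_u(s)=O(\rho_s/n)\ \text{ for all }s,\qquad\sum_se_u(s)=0,\qquad\sum_u\pi_ue_u=0 .$$

*Removing the residual.* Put

$$R_u(X)=\frac1{n(n-1)\lambda^2}\sum_{i\ne j}\kappa_{X_i}\kappa_{X_j}\frac{e_u(X_i)}{\rho_{X_i}}\,(\delta_{X_i}-\delta_{X_j}).$$

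Then $\mathbb ER_u(X)=e_u$ and $\sum_u\pi_uR_u(X)=0$. Since $\sum_i\kappa_{X_i}\le4n$, we also have $|R_u(X)(s)|=O(1/n)\,b_X(s)$. Define

$$W(\cdot\mid X,u)=b_X+F_u(X)-\sum_v\pi_vF_v(X)+R_u(X).$$

This has total mass one, is supported on $X$, and is symmetric in $X$. For $s\in X$,

$$\sum_v\pi_vF_v(X)(s)\le\pi_s\le\frac{4n}N\,b_X(s).$$

Thus $W(s\mid X,u)\ge(1-\theta_u-O(1/n))\,b_X(s)$. By (3), this is nonnegative once $C_0$ is large.

Averaging $W$ over $u\sim\pi$ gives $b_X$, so the law of $Z$ given $X_1=u$ is $\nu_u$. Averaging $W$ over $X$ gives $r+\phi_u-\bar\phi+e_u=\nu_u$, so the law of $Z$ given $Y=u$ is also $\nu_u$. ∎

### Every Bank Has a Regular Part

An arbitrary bank may have strongly correlated modalities and very rare features. The next lemma removes both at a small cost in rate. It is in the spirit of low-entropy measure decompositions [12].

**Lemma 5 — Regular Sub-Bank.** *For every $\varepsilon>0$ there is $\tau>0$ such that every nonempty $\mathcal B\subseteq[q]^L$ contains a set $\mathcal D$ with $|\mathcal D|\ge e^{-\varepsilon qL}|\mathcal B|$ and the following properties.*

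*(i) In each modality, every feature that occurs in $\mathcal D$ has frequency at least $\tau$.*

*(ii) If $x^1,\dots,x^n$ are independent and uniform in $\mathcal D$, and $\Gamma=\sum_a g_a(x^1_a,\dots,x^n_a)$ for real functions $g_a$, then*

$$\mathbb E|\Gamma-\mathbb E\Gamma|\le2n\sqrt{q/\varepsilon}\,\Big(\sum_a\|g_a\|_\infty^2\Big)^{1/2}.$$

**Proof.** Let $\pi_{\mathcal D}\in\mathbb R^{L\times q}$ list the feature frequencies of $\mathcal D$, and let $s(\mathcal D)$ count its nonzero entries. Choose a nonempty $\mathcal D\subseteq\mathcal B$ maximizing

$$\Phi(\mathcal D)=\log|\mathcal D|+\varepsilon\|\pi_{\mathcal D}\|_2^2-\varepsilon s(\mathcal D).$$

The size bound follows from $\log|\mathcal D|\ge\Phi(\mathcal D)\ge\Phi(\mathcal B)\ge\log|\mathcal B|-\varepsilon qL$.

Let $E\subset\mathcal D$ have proportion $\theta\in(0,1)$. Expanding $\theta\Phi(E)+(1-\theta)\Phi(\mathcal D\setminus E)\le\Phi(\mathcal D)$ and dropping nonnegative terms gives

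$$\varepsilon\theta\|\pi_E-\pi_{\mathcal D}\|_2^2+\varepsilon(1-\theta)\big(s(\mathcal D)-s(\mathcal D\setminus E)\big)\le\operatorname{Ent}(\theta),\tag{4}$$

where $\operatorname{Ent}$ is the binary entropy in nats.

For (i), let $E$ consist of the words with a given feature in a given modality. If $E\ne\mathcal D$, then (4) gives $\operatorname{Ent}(\theta)\ge\varepsilon(1-\theta)$. This bounds $\theta$ away from zero.

For (ii) with $n=1$, assume $\Gamma$ is not constant and take $E=\{\Gamma>\mathbb E\Gamma\}$. By (4),

$$\mathbb E|\Gamma-\mathbb E\Gamma|=2\theta\langle g,\pi_E-\pi_{\mathcal D}\rangle\le2\|g\|_2/\sqrt\varepsilon,$$

and $\|g\|_2^2\le q\sum_a\|g_a\|_\infty^2$. For general $n$, average out one word at a time and use the triangle inequality. ∎

### Proof of Theorem 1

Camouflage equalizes expected scores. We need one outsider to match or beat all the parents at once, even when the scores have very different scales or are dominated by a few modalities.

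Put $n=t-2$ and $C=2C_0+4$, so that Lemma 4 applies to every distribution on $[q]$. Suppose that $K\ge e^{\alpha L}$ and that the score (1) resolves $t$-way chimeras. All constants below depend only on $\alpha,q,t$, and $L$ is taken large last.

**Step 1: small patches cannot change the winner.** Choose an integer $m\ge4$ so large that there are at most $e^{\alpha L/2}$ partial words on at most $2L/m$ modalities. Call a memory *common* if each of its restrictions to at most $2L/m$ modalities is shared with another memory. Every other memory owns a private partial word, so there are at most $e^{\alpha L/2}$ of them. This count is standard for parent-identifying codes [14].

A *patch* overwrites at most $2L/m$ entries of a cue with those of a common memory.

> $(*)$ If $w$ is obtained by at most two patches from a chimera of $P$, and $1\le|P|\le n$, then every maximizer of $S_\cdot(w)$ lies in $P$.

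Indeed, let $y\notin P$. Each patch is carried by some memory other than $y$. So $w$ is a chimera of at most $t$ memories not including $y$, and $y$ is not a maximizer.

Apply Lemma 5 to the common memories with $\varepsilon=\alpha/(2q)$. We obtain $\tau$ and $\mathcal D$ with $|\mathcal D|\ge e^{\alpha L/2}-1$. From now on, random memories are independent and uniform in $\mathcal D$. Functions on modality $a$ are restricted to the features occurring there in $\mathcal D$. For $g=(g_a)$ put

$$\|g\|=\sum_a\operatorname{osc}(g_a),\qquad\operatorname{osc}=\max-\min .$$

**Step 2: a relative margin is forced.** Let $x\ne y$ in $\mathcal D$, let $g=f_y-f_x$, and let $H\subset[L]$ with $|H|\le L/(2m)$. We claim that

$$\sum_{a\notin H}\big(g_a(y_a)-g_a(x_a)\big)\ge\frac{\tau^2}m\|g\|.\tag{5}$$

Partition $[L]\setminus H$ into $I_1,\dots,I_m$, each of size at most $\lceil L/m\rceil$. Fix $T=H\cup I_i$ and $z,z'\in\mathcal D$. Let $w$ equal $y$ off $T$, and on $T$ take whichever of $z_a,z'_a$ has the smaller value of $g_a$. Let $w'$ equal $x$ off $T$, and on $T$ take the one with the larger value.

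By $(*)$, $\sum_ag_a(w_a)>0>\sum_ag_a(w'_a)$. Subtracting,

$$\sum_{a\notin T}\big(g_a(y_a)-g_a(x_a)\big)>\sum_{a\in T}|g_a(z_a)-g_a(z'_a)|.$$

For random $z,z'$, the $a$-th term on the right has mean at least $\tau^2\operatorname{osc}(g_a)$. Averaging also over $i$ gives (5).

**Step 3: a reference scale.** For three random memories $o,x,y$, the distance $\|f_x-f_y\|$ is a largest of the three pairwise distances with probability at least $1/3$. We can therefore fix $o\in\mathcal D$ so that, with $\sigma_x=\|f_x-f_o\|$,

$$\Pr\big(x\ne y,\ \|f_x-f_y\|\ge\max(\sigma_x,\sigma_y)\big)\ge\tfrac14.\tag{6}$$

Write

$$S_x(w)-S_o(w)=c_x+\sum_ag_{x,a}(w_a),$$

where $g_{x,a}$ is $f_{x,a}-f_{o,a}$ shifted so that $g_{x,a}(o_a)=0$. Call $\omega_{x,a}=\operatorname{osc}(g_{x,a})$ the weight of modality $a$ for $x$. Then $|g_{x,a}|\le\omega_{x,a}$ and $\sum_a\omega_{x,a}=\sigma_x$. We read $0/0$ as $0$.

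**Step 4: heavy modalities.** We separate large weights from small ones, as in the analysis of threshold functions [13]. Let $J$ be a large integer. For each $x$, rank the modalities by decreasing weight.

The rank windows $(Jt^j,Jt^{j+1}]$, for $0\le j<J$, are disjoint. So for some $h=Jt^j$, the weight $u(x)$ of the ranks $(h,th]$ satisfies

$$\mathbb E[u(x)/\sigma_x]\le1/J.\tag{7}$$

Let $H_x$ be the top $h$ modalities for $x$. Let $\hat g_x$ equal $g_x$ off $H_x$ and zero on $H_x$. Any set of at most $(t-1)h$ modalities outside $H_x$ has weight at most $u(x)$. Each weight outside $H_x$ is at most $\sigma_x/h$, so

$$\sum_a\|\hat g_{x,a}\|_\infty^2\le\sigma_x^2/J.\tag{8}$$

**Step 5: the cue.** Let $W_a$ be the kernel of Lemma 4 for the feature frequencies of $\mathcal D$ in modality $a$. Let $\nu_{a,s}$ be the common law of its output given $Y=s$ or given $X_1=s$.

Draw random memories $x^1,\dots,x^n,y$. Independently for each $a$, set $w'_a=y_a$ with probability $1/m$. Otherwise draw $w'_a$ from $W_a(\cdot\mid(x^1_a,\dots,x^n_a),y_a)$. Obtain $w$ by overwriting $w'$ with $o$ on

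$$H=H_y\cup H_{x^1}\cup\dots\cup H_{x^n}.$$

With probability $1-o(1)$ as $L\to\infty$, we have $y\notin P:=\{x^1,\dots,x^n\}$, and $w$ is a twice-patched chimera of $P$.

For $z\in\mathcal D$ put $\mu(z)=c_z+(1-\frac1m)\sum_a\langle\nu_{a,z_a},\hat g_{z,a}\rangle$. For each $z$ among $x^1,\dots,x^n,y$, define $\operatorname{err}_z$ by

$$S_z(w)-S_o(w)=\mu(z)+\frac1m\sum_a\hat g_{z,a}(y_a)+\operatorname{err}_z.\tag{9}$$

The error has three parts.

1. Replacing $\sum_ag_{z,a}(w_a)$ by $\sum_a\hat g_{z,a}(w'_a)$ changes only the terms in $H\setminus H_z$. This costs at most $u(z)$.
2. Given all $n+1$ memories, the $w'_a$ are independent. By (8), replacing the latter sum by its conditional mean costs at most $\sigma_z/\sqrt J$ in expectation.
3. That mean is $\frac1m\sum_a\hat g_{z,a}(y_a)+(1-\frac1m)\sum_a\langle W_a,\hat g_{z,a}\rangle$. Condition on $z$ and apply Lemma 5(ii) to the other $n$ memories. The conditional mean of $W_a$ is $\nu_{a,z_a}$, **whether $z$ is a parent or the outsider**. By (8), this replacement costs at most $2n\sqrt{q/\varepsilon}\,\sigma_z/\sqrt J$ in expectation.

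Together with (7), this gives a constant $C_1$, independent of $J$ and $L$, such that

$$\mathbb E\big[|\operatorname{err}_z|/\sigma_z\big]\le C_1/\sqrt J.\tag{10}$$

**Step 6: the outsider wins.** Define

$$\Psi(x,y)=\mu(y)-\mu(x)+\frac1m\sum_a(\hat g_{y,a}-\hat g_{x,a})(y_a).$$

By (9),

$$S_y(w)-S_{x^i}(w)=\Psi(x^i,y)+\operatorname{err}_y-\operatorname{err}_{x^i}.$$

The $\mu$ terms cancel in $\Psi(x,y)+\Psi(y,x)$. For $x\ne y$, apply (5) outside $H_x\cup H_y$ and bound the remaining terms by Step 4. This gives

$$\Psi(x,y)+\Psi(y,x)\ge4\gamma\|f_y-f_x\|-u(x)-u(y),\qquad\gamma:=\frac{\tau^2}{4m^2}.$$

Write $x\to y$ if $\Psi(x,y)\ge\gamma\max(\sigma_x,\sigma_y)$. Suppose that the event in (6) holds, that $u(x)\le\gamma\sigma_x$, and that $u(y)\le\gamma\sigma_y$. Then the last display shows that $x\to y$ or $y\to x$. By symmetry, (7) and Markov's inequality,

$$\Pr(x\to y)\ge\frac12\Big(\frac14-\frac2{\gamma J}\Big)\ge\frac1{10}$$

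for large $J$. Conditioning on $y$ and using Jensen's inequality,

$$\Pr(x^i\to y\text{ for all }i)\ge10^{-n}.$$

By (10), the probability that $|\operatorname{err}_z|>\gamma\sigma_z/2$ for one of the $n+1$ memories is at most $2(n+1)C_1/(\gamma\sqrt J)$. Fix $J$ so that this is below $10^{-n}/2$, and then take $L$ large.

With positive probability, $y\notin P$, statement $(*)$ applies to $w$, and $S_y(w)\ge S_{x^i}(w)$ for all $i$. By $(*)$ the maximum score is attained in $P$, so $y$ is a maximizer too. This contradicts $(*)$. ∎

> **CORE INSIGHT**
>
> One attention step adds up evidence one modality at a time. Below about $t^2$ features, the parents can be spliced so that this evidence looks the same for an outsider as for a parent. A diffuse first step can instead evaluate nonlinear tests on groups of modalities, and a second step can add up their outcomes.

## 4A · PHASE DIAGRAM

### Three Regimes of Worst-Case Capacity

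The table gives the largest achievable $K$, for fixed $q\ge2$ and $t\ge6$, as $L\to\infty$.

| Features per modality | One step | Two steps |
|---|---|---|
| $q\le t$ | at most $t$ | at most $t$ |
| $t<q\le\max\{\binom{t-1}2-1,\ t^2-Ct\}$ | $e^{o(L)}$ (Theorem 1) | $e^{\Theta(L)}$ (Theorem 2) |
| $q\ge t^2-\lceil t/2\rceil+1$ | $e^{\Theta(L)}$ [7] | $e^{\Theta(L)}$ (Theorem 2) |

The first row is classical [4]. Among $t+1$ memories, two share a feature in each modality. The word formed from these features is a chimera of every $t$ of them, so no answer is always a parent.

Theorem 2 extends to larger $q$ by leaving features unused. The middle row is nonempty for every $t\ge6$. For $t=10$, for example, two steps need only $11$ features, while one step needs at least $36$.

## 4B · ARCHITECTURE & GUARANTEES

### Proof of Theorem 2

We use the concatenation idea of Barg and Kabatiansky [6]: a short parent-identifying code inside a long code of large distance. The new point is that the first softmax, taken over the stored memories themselves, can run the inner decoder.

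**Inner code.** Let $Q=4t^2$ and $\ell=q^Q$. Index $\ell$ positions by the maps $\varphi:\mathbb Z_Q\to[q]$, and encode $c\in\mathbb Z_Q$ as $(\varphi(c))_\varphi$.

Suppose that $\xi\in[q]^\ell$ is a chimera of a set of at most $t$ symbols. Choose $\varphi$ that maps this set injectively into $[t]$ and equals $t+1$ elsewhere. Then $\xi_\varphi$ has a unique preimage under $\varphi$, and this symbol belongs to every parent set of $\xi$. Fix one such symbol and call it $\operatorname{dec}(\xi)$. Define $\operatorname{dec}$ arbitrarily on the other words.

**Outer code.** Let $B$ be large. A *label* is a pair $(b,\xi)\in[B]\times[q]^\ell$. For each label, draw $\lceil e^{B/(300t^4)}\rceil$ independent seeds $X\in\mathbb Z_Q^B$, with $X_b=\operatorname{dec}(\xi)$ and the other entries independent and uniform. Each seed yields $Q$ words with its label, obtained by adding a constant to all entries except the $b$-th.

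Two words from one seed agree in one place. For different seeds, outside at most two places, agreements are independent and have probability $1/(4t^2)$. By Hoeffding's inequality, they exceed $B/(3t^2)$ in number with probability at most $e^{-B/(100t^4)}$. A union bound gives an outcome in which **any two words agree in at most $B/(3t^2)$ places**. Fix it.

All label classes have the same size. Within the class $(b,\xi)$, every entry other than the $b$-th is exactly uniform.

**Network.** Let $\mathbf e_0,\dots,\mathbf e_q$ be an orthonormal basis of $\mathbb R^{t+2}$. Numbers $\epsilon_{bc}\in(0,1/(10tB))$ will be chosen below. An outer word $X$ defines a memory $x$ with three kinds of modalities.

- **Data** $(b,\varphi)$. The feature is $s=\varphi(X_b)$, with vector $\mathbf e_s$.
- **Probe** $(b,\varphi,s)$. The feature is binary. Its vector is $\mathbf e_s$ if the label of $X$ is $(b,\xi)$ with $\xi_\varphi=s$, and $0$ otherwise.
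- **Vote** $(b,c)$. The feature is binary. Its vector is $\sqrt{1+\epsilon_{bc}}\,\mathbf e_0$ if $X_b=c$, and $0$ otherwise.

Fix distinct maps $\varphi_c$, for $c\in\mathbb Z_Q$. In $\bar A$, the data modality $(b,\varphi)$ reads the probes $(b,\varphi,s)$ for all $s$. The data modality $(b,\varphi_c)$ also reads the vote $(b,c)$. These entries of $\bar A$ are one, and all others are zero.

There are $L=B(\ell+\ell q+Q)$ modalities, so $K\ge e^{\alpha L}$ for some $\alpha=\alpha(t)>0$. Other lengths are reached by adding a bounded number of modalities with zero vectors.

After the first step, $\mathbf p_{j+1}=\operatorname{softmax}(\beta G\mathbf p_j)$, where $G$ is the Gram matrix of the graph-mixed keys:

$$G(x,y)=\sum_b(1+\epsilon_{bX_b})\mathbf 1\{X_b=Y_b\}+\Lambda(x,y).$$

The probe term $\Lambda(x,y)$ lies in $[0,\ell]$. It vanishes unless the two labels have the same block $b$.

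**First step.** Let $w$ be a chimera of $P$, and let $w_b\in[q]^\ell$ be its data in block $b$. A memory with label $(b,\xi)$ has score $\#\{\varphi:w_{b,\varphi}=\xi_\varphi\}$, because data vectors are orthogonal to $\mathbf e_0$.

As $\beta\to\infty$, $\mathbf p_1$ therefore tends to the uniform distribution $\mathbf p_*$ on the $B$ classes $(b,w_b)$. Under $\mathbf p_*$, the $b$-th outer symbol has law

$$m_b(c)=\frac{1-1/B}Q+\frac1B\mathbf 1\{c=\operatorname{dec}(w_b)\}.$$

**Second step.** It follows that

$$(G\mathbf p_*)(y)=\frac{B-1}Q+\frac1B\#\{b:Y_b=\operatorname{dec}(w_b)\}+\zeta_y,\qquad0\le\zeta_y\le\frac1{10t}+\frac\ell B .$$

Each $\operatorname{dec}(w_b)$ is the $b$-th symbol of a parent. So the middle term is at least $1/t$ for some parent. For a non-parent it is at most $t/(3t^2)=1/(3t)$. For large $B$, every maximizer of $G\mathbf p_*$ is therefore a parent.

For $x\ne y$, the difference $(G\mathbf p_*)(x)-(G\mathbf p_*)(y)$ is an affine function of $\epsilon$. It is not constant, because $X\ne Y$ and every $m_b(c)$ is positive. Choose $\epsilon$ outside the finitely many hyperplanes obtained as $w,x,y$ vary.

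Every chimera now has a unique maximizer $x$, and $\mathbf p_2(x)\to1$ as $\beta\to\infty$. There are finitely many cues, so one $\beta_0$ serves for all.

**Later steps.** We may assume $\delta\le1/10$. For large $B$, all entries of $G$ lie in $[0,2B]$, and $G(x,x)-G(y,x)\ge B/2$ for $y\ne x$. If $\mathbf p_j(x)\ge1-\delta$, then

$$(G\mathbf p_j)(x)-(G\mathbf p_j)(y)\ge(1-\delta)B/2-2B\delta\ge B/4 .$$

Thus $\mathbf p_{j+1}(x)\ge1-Ke^{-\beta B/4}\ge1-\delta$ for large $\beta$. Induction finishes the proof. ∎

### Proof of Proposition 3

View a memory $x$ as the hyperedge $\{(a,x_a):a\in[L]\}$. Among $K$ random words, the expected number of Berge cycles of length $j$ is at most $(KL/q)^j$. Take $K=\lfloor cq^{4/3}\rfloor$ with $c=c(L)>0$ small, and delete one word from every cycle of length $2$, $3$ or $4$. In some outcome at least $K/2$ words remain. Any two of them share at most one vertex.

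Set $f_{x,a}(x_a)=1$. For $s\ne x_a$, set $f_{x,a}(s)=-1/(2L)$ if $(a,s)$ lies in a memory that meets $x$, and $f_{x,a}(s)=0$ otherwise.

Let $w$ be a chimera of $P$, with $|P|\le t$, and let $y\notin P$. Then $y$ agrees with $w$ in at most $t$ places. Any parent with more agreements than $y$ has a higher score.

Suppose there is no such parent. Since $L=t^2$, there are then exactly $t$ parents, and their agreement sets with $w$ are disjoint and of size $t$. Moreover, $y$ contains one vertex from each set. So $y$ meets every parent and is penalized in all its $t^2-t$ other places.

Take two parents $x,x'$, and a vertex $v$ in the agreement set of $x'$ that is not in $y$. If a memory containing $v$ met $x$, it would close the path $x,y,x'$ into a cycle of length at most four. So $x$ is not penalized at $v$, and $S_x(w)>S_y(w)$. ∎

## 5 · TAKE-HOME

### Conclusions & Future Directions

For exponentially large banks in which every $t$-way chimera must be resolved:

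- **One step needs $t^2-\Theta(t)$ features per modality.** No choice of keys, per-modality encoders, graph or dimension changes the leading term.
- **Two steps need exactly $t+1$.** A designed tied network attains this at low enough temperature, with no units beyond the stored memories.
- **Iteration adds power that training cannot supply.** The gap is nonempty for every $t\ge6$ and grows quadratically.

**Future directions:** The exact one-step threshold, which we determine only up to $O(t)$ · Whether a gap exists for $t\le5$, including the three-way case of [1] · Two-step resolution for random banks, or for tied networks with $\bar A=I$ · The optimal rates and temperatures, which our construction does not attempt to reach.
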